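\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Degree-counting Proof of the Moment Representation of Symmetric Functions with Variable-size Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the representation theorem of \citet{fukasawa}: under a mild condition at the origin, a continuous symmetric function of at most $J$ vectors from a compact set is a continuous function of their moments of degrees $1$ to $J$. The main observation is that the number of vectors different from a given point is the degree of a polynomial which the moments determine. Hence no roots or factors have to be identified, and no invariant theory, generic projection or quotient space is needed. Beyond calculus and compactness, the only theorem used is Tietze's extension theorem.

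Regarding game-theoretic applications, the same argument represents policy functions on unbounded closed state spaces, and puts symmetric games in multidimensional aggregative form without continuity of payoffs.
\end{abstract}

\section{Introduction}

Empirical models of oligopoly often summarize a firm's competitors by moments, such as the sum of their capacities and the sum of their squared capacities. One attraction of this practice is that the list of moments has the same length in every market, while the list of competitors does not. Is anything lost by such a summary?

\citet{fukasawa} showed that nothing is lost if enough moments are kept. Consider a continuous symmetric function of at most $J$ vectors from a compact set, and suppose that the zero vector is either excluded or equivalent to an absent firm. Then a single continuous function of the moments of degrees $1$ to $J$ reproduces it for every number of vectors. The original proof interpolates between different numbers of vectors to build a fixed-size function. It then applies a theorem of \citet{chen}, which in turn rests on the description of the generators of the ring of multisymmetric polynomials.

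The current study proves the theorem directly. For vectors $x_1,\dots,x_J$ and a point $z$ in $\R^I$, we have
\begin{equation}
\#\{j : x_j\neq z\}=\deg_t\prod_{j=1}^{J}\bigl(1+t\cdot(x_j-z)\bigr),\label{eq:count}
\end{equation}
where $\deg_t$ is the total degree in $t\in\R^I$. The Taylor expansion of the logarithm shows that the moments determine the product. They therefore determine how many of the vectors lie at each point, which is all that a symmetric function depends on. Continuity of the representation holds because continuous images of compact sets are closed.

Section \ref{sec:lit} compares this argument with earlier ones. Section \ref{sec:rep} states the results, Section \ref{sec:app} relates them to games, and Section \ref{sec:concl} concludes. The complete proof of the main theorem is Appendix \ref{app:main}, which can be read immediately after Proposition \ref{prop:main}. The rest of the appendix proves the two supplementary propositions.

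\section{Literature\label{sec:lit}}

First, this study relates to the literature on sum representations of symmetric functions. For a fixed number of scalars, \citet{zaheer} combined the Newton--Girard formulas with the continuous dependence of roots on coefficients. \citet{wagstaff} allowed the number of scalars to vary by filling vacant positions with a constant, a device that we also use. For vectors, \citet[Proposition 1]{maron} and \citet{chen} showed that moments determine a tuple up to order. They rely on the theorem that the power sums of degree at most $J$ generate all multisymmetric polynomials in $J$ vectors (\citealp{weyl,briand}). \citet{chen} then obtained a continuous representation through a homeomorphism with the quotient by permutations.

Apart from \citet{fukasawa}, the closest result is that of \citet[Theorems 3 and 4]{tabaghi}, who obtained a continuous sum representation of the same dimension for a variable number of vectors. They recover the vectors by analyzing the parameterized roots of multivariate polynomials, and then prove that the recovery map is continuous. We never construct such a map. Our final step is instead the standard argument that a continuous function on a compact space factors continuously through any continuous map into Euclidean space on whose fibers it is constant. \citet{dym} state this principle for separating invariants.

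Finally, this study builds on classical algebra. The product $\prod_j(1+t\cdot x_j)$ is the generating function of the elementary multisymmetric polynomials (see \citealp{briand}), and taking the logarithm of such a product is the usual way to relate it to power sums (e.g., \citealp{garrett}). Neither idea is new. The shortest arguments known to me go on to identify the individual factors. One invokes unique factorization in several variables. Another chooses a direction on which distinct vectors have distinct projections, matches the roots of two univariate polynomials with their multiplicities, and lifts the matching back to the vectors.\footnote{Both arguments are folklore. See \citet{sun} for a recent use of a generic projection in a related recovery problem.} The contribution here is to remove this stage: after the shift by $z$ in \eqref{eq:count}, it suffices to know that degrees add under multiplication. I have not seen this shortcut in the earlier proofs.

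\section{Universal representation of symmetric functions with variable-size variables\label{sec:rep}}

Fix integers $I,J\geq1$. For $\Omega\subset\R^I$, write $\Omega^{\leq J}\equiv\bigcup_{n\leq J}\Omega^n$ for the set of tuples $x=(x_1,\dots,x_n)$ of at most $J$ points of $\Omega$, with repetitions allowed.\footnote{The proofs are the same whether or not the empty tuple is admitted. An empty sum is zero.} In applications, $x_j$ is the state of firm $j$ and $n$ is the number of firms. We write $\bar{x}\equiv(x_1,\dots,x_n,0,\dots,0)$ for the completion of $x$ by zero vectors to length $J$.

\begin{defn}
We call $V:\Omega^{\leq J}\to\R$ permutation invariant if reordering a tuple never changes its value, and continuous if it is continuous on each $\Omega^n$.
\end{defn}

\begin{defn}
For $w=(w^{(1)},\dots,w^{(I)})\in\R^I$, let $\eta_{I,J}(w)$ be the vector of all monomials in $w^{(1)},\dots,w^{(I)}$ of total degree $1,\dots,J$. It has $\kappa(I,J)\equiv\binom{I+J}{I}-1$ coordinates. The moments of $x=(x_1,\dots,x_n)$ are
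\[
M_J(x)\equiv\sum_{j=1}^{n}\eta_{I,J}(x_j).
\]
\end{defn}

The main theorem is the following.

\begin{prop}[cf.\ \citealp{fukasawa}, Proposition 1]\label{prop:main}
Let $\Omega\subset\R^I$ be compact, and let $V:\Omega^{\leq J}\to\R$ be continuous and permutation invariant. Assume one of the following:

(a). $0\notin\Omega$;

(b). $0\in\Omega$, and $V(\bar{x})=V(x)$ for all $x\in\Omega^{\leq J}$.

\noindent Then some continuous function $\psi:\R^{\kappa(I,J)}\to\R$ satisfies
\[
V(x_1,\dots,x_n)=\psi\Bigl(\sum_{j=1}^{n}\eta_{I,J}(x_j)\Bigr)\qquad\text{for all }(x_1,\dots,x_n)\in\Omega^{\leq J}.
\]
\end{prop}

\begin{rem}
Proposition \ref{prop:main} contains the original statement. There $\Omega$ must lie in $[0,\infty)^I$, and condition (a) reads $\min\Omega>0$, which implies $0\notin\Omega$. The alternative between (a) and (b) cannot be weakened further. Since $M_J(\bar{x})=M_J(x)$, any representation forces (b) when $0\in\Omega$.
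\end{rem}

\begin{rem}
For $J=1$ the map $\eta_{I,1}$ is the identity, and the proposition asserts that a continuous function on $\Omega$ extends continuously to $\R^I$. Thus an extension theorem is part of the statement itself. We use it only to define $\psi$ at points which are not the moments of any tuple in $\Omega^{\leq J}$.
\end{rem}

The next example shows the degree count in the smallest interesting case.

\begin{example}
(Markets with at most two firms)

Let $I=1$ and $J=2$, and suppose that capacities are positive. Let $m_1$ be total capacity and $m_2$ the sum of squared capacities. For the completed tuple, the product in \eqref{eq:count} equals
\[
1+(m_1-2z)\,t+\Bigl(z^2-m_1z+\frac{m_1^2-m_2}{2}\Bigr)t^2 .
\]
If $(m_1,m_2)=(3,5)$, its degree drops from two to one at $z=1$ and $z=2$, so one firm has each of these capacities. If $(m_1,m_2)=(2,2)$, the degree drops to zero at $z=1$, so both firms have capacity $1$. If $(m_1,m_2)=(3,9)$, it drops to one at $z=3$ and $z=0$, so there is a monopolist with capacity $3$ and one vacant position.
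\end{example}

In games, a function also depends on the firm's own state $s$ and on market variables $y$. The next result covers this case. It contains Proposition 2 of \citet{fukasawa}, and does not require $\Omega$ to be bounded.

\begin{prop}\label{prop:own}
Let $J\geq2$, let $\Omega\subset\R^I$ be closed, and let $\Upsilon\subset\R^C$ be arbitrary. Let $V:\Omega\times\Omega^{\leq J-1}\times\Upsilon\to\R$ be continuous on each $\Omega\times\Omega^n\times\Upsilon$ and permutation invariant in its second argument. Assume one of the following:

(a). $0\notin\Omega$;

(b). $0\in\Omega$, and completing $x$ by zeros to length $J-1$ never changes $V(s,x,y)$.

\noindent Then some continuous function $\psi:\Omega\times\R^{\kappa(I,J-1)}\times\Upsilon\to\R$ satisfies
\[
V(s,x,y)=\psi\bigl(s,M_{J-1}(x),y\bigr)\qquad\text{for all }(s,x,y).
\]
\end{prop}

\section{Game-theoretic Applications\label{sec:app}}

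The three applications below are due to \citet{fukasawa}. We record only what the present proof adds to each.

\subsection{Two-step policy function estimation}

Two-step methods (e.g., \citealp{bajari}) begin by estimating a policy function, often from markets with different numbers of firms. If this function satisfies the assumptions of Proposition \ref{prop:own}, one continuous function of $(s,M_{J-1}(x),y)$ describes all markets with at most $J$ firms. Because $\Omega$ need only be closed, no upper bound on capacity or quality has to be imposed.

\subsection{Moment-based Markov equilibrium}

In the equilibrium concept of \citet{ifrach}, firms track moments in place of the number of fringe firms at each individual state. Identity \eqref{eq:count} links these two descriptions. For a tuple $x$ of at most $J$ firms, the number at a state $z\neq0$ is $J$ minus the degree of the product formed from $\bar{x}$, and $M_J(x)$ determines this product. If no firm can have state $0$, the two descriptions therefore carry the same information.

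\subsection{Aggregative games}

Consider players $1,\dots,J$, where $J\geq2$, with actions $a_j$ and payoffs $g_j(a)$. Following \citet{fukasawa}, call the game multidimensional generalized aggregative if
\[
g_j(a)=\widetilde{g}_j\Bigl(a_j,\sum_{k\neq j}h_k(a_k)\Bigr)\qquad(j=1,\dots,J)
\]
for some functions $h_k$ with values in a common space $\R^K$ and some real functions $\widetilde{g}_j$. Since the degree count uses no regularity of payoffs, the continuity assumption in Proposition 3 of that paper can be dropped.

\begin{prop}\label{prop:agg}
Let player $k$ have fixed characteristics $x_k^0$, with $(a_k,x_k^0)\in\R^I$. Suppose that each $g_j(a)$ is a function of $a_j$ and the tuple $\bigl((a_k,x_k^0)\bigr)_{k\neq j}$, and is permutation invariant in this tuple. Then the game is multidimensional generalized aggregative, with $h_k(a_k)=\eta_{I,J-1}(a_k,x_k^0)$.
\end{prop}

\section{Conclusions\label{sec:concl}}

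This paper has derived the moment representation of symmetric functions from a degree count and a compactness argument. Scalars and vectors, distinct and repeated states, and all market sizes are handled together. The function being represented never has to be modified or interpolated between sizes.

Like the original theorem, these results concern exact representation by the full list of moments. They do not bound the error from keeping only the first few, which would require further assumptions on the economic model.

\appendix

\section{Proof\label{app:proof}}

We quote one theorem.

\medskip
\noindent\textbf{Tietze's extension theorem} (\citealp[Theorems 32.2 and 35.1]{munkres}). \emph{A continuous real-valued function on a closed subset of a metric space has a continuous real-valued extension to the whole space.}

\subsection{Proof of Proposition \ref{prop:main}\label{app:main}}

\begin{lem}\label{lem:count}
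If $x,x'\in(\R^I)^{\leq J}$ and $M_J(x)=M_J(x')$, then $\bar{x}'$ is a permutation of $\bar{x}$.
\end{lem}

\begin{proof}
Fix $z\in\R^I$, and define polynomials in $t\in\R^I$ by
\[
P(t)=\prod_{j=1}^{J}\bigl(1+t\cdot(\bar{x}_j-z)\bigr),\qquad
Q(t)=\prod_{j=1}^{J}\bigl(1+t\cdot(\bar{x}'_j-z)\bigr).
\]
As $t\to0$, Taylor's formula for $\log(1+u)$ gives
\[
\log P(t)=\sum_{k=1}^{J}\frac{(-1)^{k-1}}{k}\sum_{j=1}^{J}\bigl(t\cdot(\bar{x}_j-z)\bigr)^k+O(|t|^{J+1}),
\]
and likewise for $Q$. The tuples $\bar{x}$ and $\bar{x}'$ have the same length and, since $\eta_{I,J}(0)=0$, the same moments. So every polynomial of degree at most $J$ has the same sum over both, and this applies to $w\mapsto(t\cdot(w-z))^k$ for $k\leq J$. Hence $\log P-\log Q=O(|t|^{J+1})$, and exponentiating gives $P-Q=O(|t|^{J+1})$. Because $P-Q$ is a polynomial of degree at most $J$, it follows that $P=Q$.

Now compare degrees. The $j$-th factor of $P$ equals $1$ if $\bar{x}_j=z$ and has degree one otherwise. Thus $z$ occurs $J-\deg P$ times in $\bar{x}$, and similarly $J-\deg Q$ times in $\bar{x}'$. These numbers agree for every $z$.
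\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Suppose that $x,x'\in\Omega^{\leq J}$ have the same moments. By Lemma \ref{lem:count}, $\bar{x}'$ is a permutation of $\bar{x}$. Under (a), deleting the zeros shows that $x'$ is a permutation of $x$, so $V(x)=V(x')$. Under (b), $V(x)=V(\bar{x})=V(\bar{x}')=V(x')$. Hence $\psi(M_J(x))\equiv V(x)$ defines a function $\psi$ on $M_J(\Omega^{\leq J})$.

For any closed set $F\subset\R$,
\[
\psi^{-1}(F)=\bigcup_{n\leq J}M_J\bigl(\{x\in\Omega^n : V(x)\in F\}\bigr)
\]
is a finite union of continuous images of compact sets, and so is closed in $\R^{\kappa(I,J)}$. Therefore $\psi$ is continuous, and its domain $\psi^{-1}(\R)$ is closed. Tietze's theorem extends $\psi$ to $\R^{\kappa(I,J)}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:own}}

\begin{proof}
Write $M=M_{J-1}$, and let $E$ be the metric space $\Omega\times\R^{\kappa(I,J-1)}\times\Upsilon$. The first paragraph of the preceding proof does not use compactness. Applied for each $(s,y)$, with $J-1$ in place of $J$, it shows that $\psi(s,M(x),y)\equiv V(s,x,y)$ defines a function on a subset of $E$. As before, it suffices to show that $\psi^{-1}(F)$ is closed in $E$ for every closed $F\subset\R$, and then to apply Tietze's theorem.

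Let $(s^r,M(x^r),y^r)\to(s,m,y)\in E$ as $r\to\infty$, with $V(s^r,x^r,y^r)\in F$. The entries of the tuples $x^r$ are bounded. Indeed, if $J\geq3$, then $\sum_j|x_j^r|^2$ is a sum of coordinates of $M(x^r)$. If $J=2$, the only possible entry of $x^r$ is $M(x^r)$ itself. Along a subsequence, the tuples $x^r$ therefore have a common length $n$ and converge to some $x$, which lies in $\Omega^n$ because $\Omega$ is closed. By continuity, $M(x)=m$ and $V(s,x,y)\in F$. Thus $(s,m,y)\in\psi^{-1}(F)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:agg}}

\begin{proof}
The tuple $\bigl((a_k,x_k^0)\bigr)_{k\neq j}$ has exactly $J-1$ entries. By Lemma \ref{lem:count}, with $J-1$ in place of $J$, the sum $\sum_{k\neq j}h_k(a_k)$ determines it up to order. This sum and $a_j$ therefore determine $g_j(a)$, which defines $\widetilde{g}_j$ at every pair arising from an action profile. Set $\widetilde{g}_j=0$ elsewhere.
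\end{proof}

\end{document}
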